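\documentclass[reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{definition*}{Definition}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Emaj}{\mathcal{E}_{\mathrm{maj}}}

\title{A short proof that entangled states are typically incomparable}
\author{Claude}
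\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Alice and Bob share a pure state $|\psi\rangle\in\CC^n\otimes\CC^m$, and would like to turn it into another pure state $|\phi\rangle$ by local operations and classical communication, with no risk of failure. Nielsen conjectured in 1999 that, for independent Haar-random states, the probability that this is possible tends to zero as both $n$ and $m$ tend to infinity. Equivalently, the spectrum of a trace-normalised complex Wishart matrix is unlikely to majorise that of an independent copy. Jain, Kwan and Michelen proved the conjecture using central limit theorems for linear eigenvalue statistics.

We give a short and elementary proof, which uses no limit theorem and treats all ratios $m/n$ at once. It also provides a rate: for $n,m\ge2$ the probability is at most $C(\log\min(n,m))^{-c}$, where $C,c>0$ are absolute constants.
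\end{abstract}

\maketitle

\section{Introduction}

Suppose that Alice and Bob each hold one part of a quantum system whose joint state is $|\psi\rangle\in\CC^n\otimes\CC^m$. Each may operate on their own part, and they may exchange classical messages. If some protocol of this kind is certain to leave them with the state $|\phi\rangle$, then $|\psi\rangle$ is said to be \emph{LOCC-convertible} to $|\phi\rangle$.

Nielsen~\cite{Nie99} showed that convertibility is decided by the \emph{entanglement spectra} of the two states, that is, by the eigenvalues of Alice's reduced density matrices. The conversion is possible exactly when the spectrum of $|\phi\rangle$ \emph{majorises} that of $|\psi\rangle$: for every $k$, the $k$ largest eigenvalues for $|\phi\rangle$ must have at least as large a sum as the $k$ largest eigenvalues for $|\psi\rangle$. He also conjectured that in high dimensions two independent Haar-random states are very likely to be incomparable, so that neither converts to the other. Cunden, Facchi, Florio and Gramegna tested this numerically~\cite{CFFG20}, and proved the analogous statement for uniformly random points of the simplex~\cite{CFFG21} (see \cite{CCGO} for related partial orders). The conjecture itself was settled by Jain, Kwan and Michelen~\cite{JKM}, whose proof is the only earlier one that we know of.

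The aim of this paper is to give a simpler proof. As in \cite{JKM}, we work entirely with random matrices, since the reduced density matrix of a Haar-random state has the following distribution~\cite{ZS01}.

\begin{definition*}
Let $G$ be an $n\times m$ matrix of independent standard complex Gaussians (so real and imaginary parts are independent, each with variance $1/2$). The law of $GG^\dagger/\tr(GG^\dagger)$ is the \emph{trace-normalised complex Wishart--Laguerre ensemble} with parameters $n,m$.
\end{definition*}

We prove the main theorem of Jain, Kwan and Michelen~\cite[Theorem~1.1]{JKM} in the following quantitative form.

\begin{theorem}\label{thm:main}
There are absolute constants $C,c>0$ with the following property. Let $n,m\ge2$, and for $s\in\{1,2\}$ let $\lambda^{(s)}_1\ge\dots\ge\lambda^{(s)}_n$ be the eigenvalues of two independent samples from the trace-normalised complex Wishart--Laguerre ensemble with parameters $n,m$. Then
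\[
\Pr\big[\lambda_k^{(1)}+\dots+\lambda_n^{(1)}\le\lambda_k^{(2)}+\dots+\lambda_n^{(2)}\text{ for all }k\le n\big]\le\frac{C}{(\log\min(n,m))^{c}}.
\]
In particular, this probability tends to zero as $n,m\to\infty$, whatever the relationship between $n$ and $m$.
\end{theorem}

The proof in \cite{JKM} distinguishes the regimes where $m/n$ has a finite limit and where $m/n\to\infty$. In each regime it imports a central limit theorem for linear eigenvalue statistics, corrects it for the trace-normalisation, and estimates the double integrals that give the limiting covariances. None of these steps is needed here. The only fact we use about Wishart matrices is their bidiagonal form, whose short proof is included. The tools we quote are the Gaussian Poincar\'e inequality, the Paley--Zygmund inequality, and the basic properties of the projection onto a convex set.

\begin{remark*}
No rate is given in \cite{JKM} for this theorem. Ours is presumably far from the truth: the simulations in \cite{CFFG20} suggest polynomial decay when $m/n$ is fixed, and we do not prove this.
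\end{remark*}

\subsection{Discussion of proof ideas}
We keep the overall plan of \cite{JKM}. Majorisation forces an inequality for every convex test function, and test functions living at very different distances from the top of the spectrum should give nearly independent inequalities. (Arguments using many scales had earlier been applied to random integer partitions; see for example \cite{Pit99,MMM}.) What changes is the way in which independence is obtained.

A Gaussian matrix can be reduced, without changing its singular values, to a bidiagonal matrix $B$ with independent entries, whose typical sizes decrease along the diagonal. Our test statistic is the squared Euclidean distance from $B$ to the operator-norm ball of radius $t$. Its gradient is Lipschitz, so by the Poincar\'e inequality its fluctuations are close to those of its linearisation at any deterministic matrix $A$ near $B$. There is enough room to take $A$ block diagonal, with only one block of norm greater than $t$. The linearisation then involves only the entries of $B$ in that block. For different radii we use disjoint blocks, and so obtain linear forms that are \emph{exactly} independent. Because of this, we need no information about their distributions beyond second and fourth moments.

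Several of these ingredients have a history. The bidiagonal model comes from Silverstein~\cite{Sil85} and Dumitriu and Edelman~\cite{DE02}. It was used to study linear statistics in \cite{DE06}, and such models have been combined with Poincar\'e inequalities in \cite{DP,TT}. The principle that the top of the spectrum is governed by one corner of the model underlies the work of Edelman and Sutton~\cite{ES07} and of Ram\'irez, Rider and Vir\'ag~\cite{RRV11}. The idea of exploiting a nearly constant gradient is familiar from Chatterjee's second order Poincar\'e inequalities~\cite{Cha09}.

\section{Proof of Nielsen's conjecture}

Here we prove Theorem~\ref{thm:main}, apart from one lemma whose proof is given in Section~\ref{sec:linear}. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $x_+=\max(x,0)$. The operator and Frobenius norms are denoted $\|\cdot\|_\op$ and $\|\cdot\|_\Fr$, and for real matrices $\langle X,Y\rangle=\sum_{i,j}X_{ij}Y_{ij}$.

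Let $\Emaj$ be the event in Theorem~\ref{thm:main}. Each spectrum sums to $1$, so $\Emaj$ says that
\begin{equation}\label{eq:top}
\lambda^{(1)}_1+\dots+\lambda^{(1)}_k\ge\lambda^{(2)}_1+\dots+\lambda^{(2)}_k\quad\text{for all }k\le n.
\end{equation}
Appending zeros to both spectra does not affect this condition, and $GG^\dagger$ and $G^\dagger G$ have the same nonzero eigenvalues. We may therefore assume from now on that $m\ge n$.

\subsection{Majorisation and test functions}
For $t>0$ and a matrix $X$ with singular values $\sigma_1(X),\dots,\sigma_n(X)$, define
\[
F_t(X)=\sum_{i=1}^n(\sigma_i(X)-t)_+^2.
\]
Let $G^{(1)},G^{(2)}$ be the Gaussian matrices underlying our two samples. The first lemma removes the trace-normalisation at the cost of a factor of $2$. It combines the well-known independence of the trace and the normalised spectrum (see for example \cite{Nec07}) with the usual proof of the Tomi\'c--Weyl inequality for weak majorisation (see \cite{MOA}).

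\begin{lemma}\label{lem:test}
We have $\Pr[\Emaj]\le2\,\Pr\big[F_t(G^{(1)})\ge F_t(G^{(2)})\text{ for all }t>0\big]$.
\end{lemma}

\begin{proof}
Let $T^{(s)}=\|G^{(s)}\|_\Fr^2$, so that the squared singular values of $G^{(s)}$ are $\mu_i^{(s)}=T^{(s)}\lambda_i^{(s)}$. The length of a standard Gaussian vector is independent of its direction, so $\Emaj$ is independent of $(T^{(1)},T^{(2)})$. Hence $\Emaj\cap\{T^{(1)}\ge T^{(2)}\}$ has probability $\Pr[\Emaj]/2$. On this event, \eqref{eq:top} shows that $D_k=\sum_{i\le k}(\mu^{(1)}_i-\mu^{(2)}_i)\ge0$ for every $k\le n$.

Given $t>0$, let $f(x)=(\sqrt x-t)_+^2$. Its derivative $f'(x)=(1-t/\sqrt x)_+$ is nonnegative and nondecreasing. So $f$ is convex, and the numbers $w_i=f'(\mu_i^{(2)})$ satisfy $w_1\ge\dots\ge w_n\ge w_{n+1}:=0$. On the same event, summation by parts gives
\[
F_t(G^{(1)})-F_t(G^{(2)})\ge\sum_{i=1}^nw_i\big(\mu^{(1)}_i-\mu^{(2)}_i\big)=\sum_{k=1}^n(w_k-w_{k+1})D_k\ge0.\qedhere
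\]
\end{proof}

\subsection{The bidiagonal model}
Call a real $n\times n$ matrix \emph{bidiagonal} if it vanishes outside the positions $(i,i)$ and $(i+1,i)$.

\begin{definition}\label{def:B}
For an integer $r\ge1$, let $\chi_r$ denote the length of a standard complex Gaussian vector in $\CC^r$, so that $\chi_r^2$ has the Gamma distribution with shape $r$ and scale $1$. Let $B$ be the random bidiagonal matrix with independent entries
\[
B_{i,i}\sim\chi_{m-i+1}\quad(1\le i\le n),\qquad B_{i+1,i}\sim\chi_{n-i}\quad(1\le i<n),
\]
and let $B^{(1)},B^{(2)}$ be independent copies of $B$.
\end{definition}

\begin{lemma}[\cite{Sil85,DE02}]\label{lem:bidiagonal}
The singular values of $G$ have the same joint distribution as those of $B$.
\end{lemma}

\begin{proof}
Multiply $G$ on the right by a unitary matrix, depending only on the first row, which turns that row into $(\chi_m,0,\dots,0)$. By unitary invariance, the other rows are still standard Gaussian and independent of the first. Next, multiply the last $n-1$ rows on the left by a unitary matrix, depending only on their first column, which turns that column into $(\chi_{n-1},0,\dots,0)^{\mathsf T}$. The bottom-right $(n-1)\times(m-1)$ submatrix is again standard Gaussian, and is independent of the two entries just produced. Repeating the procedure on this submatrix does not disturb the first row or column. We end with a copy of $B$ followed by $m-n$ zero columns.
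\end{proof}

Every random entry of $B$ fluctuates on a scale of order $1$, however large $m$ is.

\begin{fact}\label{fact:chi}
For all $r\ge1$ we have $\E(\chi_r-\sqrt r)^2\le1$, $\E(\chi_r-\sqrt r)^4\le9$ and $\Var\chi_r\ge1/5$.
\end{fact}

\begin{proof}
The variable $\chi_r^2$ has mean $r$, variance $r$ and fourth central moment $3r^2+6r$. So the first two bounds follow from $|\chi_r-\sqrt r|\le|\chi_r^2-r|/\sqrt r$. The formula $\E\chi_r^q=\Gamma(r+q/2)/\Gamma(r)$ gives $\Cov(\chi_r,\chi_r^2)=\frac12\E\chi_r$. By Cauchy--Schwarz, $r-\Var\chi_r=(\E\chi_r)^2\le4r\Var\chi_r$, and hence $\Var\chi_r\ge r/(4r+1)\ge1/5$.
\end{proof}

\begin{lemma}\label{lem:PZ}
There is an absolute constant $p>0$ such that every nonzero deterministic bidiagonal matrix $V$ satisfies
\[
\Pr\big[\langle V,B^{(1)}-B^{(2)}\rangle<-\tfrac12\|V\|_\Fr\big]\ge p.
\]
\end{lemma}

\begin{proof}
Assume that $\|V\|_\Fr=1$, and let $L=\langle V,B^{(1)}-B^{(2)}\rangle$. The $2n-1$ random entries of $B^{(1)}-B^{(2)}$ are independent and symmetric. By Fact~\ref{fact:chi}, their variances are at least $2/5$ and their fourth moments are at most $16\cdot9=144$. So $L$ is symmetric, with $\E L^2\ge2/5$ and $\E L^4\le3\cdot144$. The Paley--Zygmund inequality now gives
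\[
2\,\Pr[L<-1/2]=\Pr[L^2>1/4]\ge\Pr\big[L^2>\tfrac34\E L^2\big]\ge\frac{(\E L^2)^2}{16\,\E L^4}\gtrsim1.\qedhere
\]
\end{proof}

\subsection{Linearisation, and completing the proof}
The key lemma says that, for a suitable $t$, the fluctuations of $F_t(B)$ are captured by a linear form in the entries of a prescribed block of $B$.

\begin{lemma}\label{lem:linear}
Let $m\ge n$, let $h,k$ be positive integers with $4h\le k$ and $7\sqrt n\le k\le n/2$, and put $t=\sqrt{m-k}+\sqrt{n-k}$. There is a deterministic bidiagonal matrix $V$, supported on the block $(h,k]\times(h,k]$, such that
\begin{enumerate}
\item\label{item:error} $\Var\big(F_t(B)-\langle V,B\rangle\big)\lesssim hn$;
\item\label{item:size} $\|V\|_\Fr^2\gtrsim k^5/n^3$.
\end{enumerate}
\end{lemma}

The linear form dominates the error once $h/n$ is much smaller than $(k/n)^5$, and this dictates our choice of blocks.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
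By adjusting $C$, we may assume that $n$ is large. Let $N$ be the largest integer with $6^N\le\sqrt{\log n}$, and let
\[
k_j=\big\lfloor n^{1-6^{-j}}\big\rfloor\qquad(0\le j\le N).
\]
Note that $n^{6^{-j}}\ge e^{\sqrt{\log n}}$ for all $j\le N$. So for $1\le j\le N$ the pair $(h,k)=(k_{j-1},k_j)$ satisfies the hypotheses of Lemma~\ref{lem:linear}. Let $t_j$ and $V_j$ be the resulting threshold and matrix, and write
\[
F_{t_j}(B^{(1)})-F_{t_j}(B^{(2)})=L_j+R_j,\qquad\text{where }L_j=\langle V_j,B^{(1)}-B^{(2)}\rangle.
\]
The matrices $V_j$ have disjoint supports, so $L_1,\dots,L_N$ are independent. The remainder $R_j$ is the difference of two independent copies of $F_{t_j}(B)-\langle V_j,B\rangle$. It therefore has mean zero, and Chebyshev's inequality gives
\[
\Pr\big[R_j>\tfrac12\|V_j\|_\Fr\big]\lesssim\frac{k_{j-1}n}{k_j^5/n^3}\lesssim n^{-6^{-j}}\le e^{-\sqrt{\log n}}.
\]
By Lemmas~\ref{lem:test}, \ref{lem:bidiagonal} and~\ref{lem:PZ}, we conclude that
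\begin{align*}
\tfrac12\Pr[\Emaj]&\le\Pr[L_j+R_j\ge0\text{ for all }1\le j\le N]\\
&\le\prod_{j=1}^N\Pr\big[L_j\ge-\tfrac12\|V_j\|_\Fr\big]+\sum_{j=1}^N\Pr\big[R_j>\tfrac12\|V_j\|_\Fr\big]
\lesssim(1-p)^N+Ne^{-\sqrt{\log n}}.
\end{align*}
Since $N=(\log\log n)/(2\log6)+O(1)$, this is $O((\log n)^{-c})$ for an absolute constant $c>0$.
\end{proof}

\section{The linearisation estimate}\label{sec:linear}

It remains to prove Lemma~\ref{lem:linear}. We use two standard results. The first is the Gaussian Poincar\'e inequality (see for example \cite[Theorem~3.20]{BLM}; the locally Lipschitz case follows from the smooth case by approximation).

\begin{theorem}\label{thm:poincare}
Let $g\in\RR^d$ have independent $\mathcal N(0,1/2)$ coordinates, and let $\Phi:\RR^d\to\RR$ be locally Lipschitz with $\E\Phi(g)^2<\infty$. Then $\Var\Phi(g)\le\frac12\E\|\nabla\Phi(g)\|_2^2$.
\end{theorem}

The second concerns the distance to a convex set (see for example \cite{Mor65}).

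\begin{fact}\label{fact:projection}
Let $K\subseteq\RR^d$ be nonempty, closed and convex, and let $P(x)$ be the unique point of $K$ nearest to $x$. Then $P$ is $1$-Lipschitz, and $x\mapsto\operatorname{dist}(x,K)^2$ is convex and differentiable, with gradient $2(x-P(x))$.
\end{fact}

We apply this to $K_t=\{Y\in\RR^{n\times n}:\|Y\|_\op\le t\}$, with the Frobenius metric. For every $X\in\RR^{n\times n}$ we have
\begin{equation}\label{eq:distance}
F_t(X)=\min_{Y\in K_t}\|X-Y\|_\Fr^2,
\end{equation}
and the minimiser $P_t(X)$ is obtained from any singular value decomposition of $X$ by replacing each $\sigma_i$ with $\min(\sigma_i,t)$. Indeed, by orthogonal invariance it is enough to check this for $X=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$, where it follows from the fact that $Y_{ii}\le t$ for all $Y\in K_t$. Thus $F_t$ is convex, and its gradient $\nabla F_t(X)=2(X-P_t(X))$ is $4$-Lipschitz.

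\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Define a bidiagonal matrix $A$ by
\[
A_{i,i}=\sqrt{m-i+1},\qquad
A_{i+1,i}=\begin{cases}0&\text{if }i\le h\text{ or }i=k,\\ \sqrt{n-i}&\text{otherwise.}\end{cases}
\]
That is, we replace each $\chi_r$ in $B$ by $\sqrt r$, and then delete $h+1$ subdiagonal entries. Let $V$ be the bidiagonal part of $\nabla F_t(A)$, obtained by setting all other entries to zero. We will use the observation that the operator norm of a nonnegative bidiagonal matrix is at most its largest diagonal entry plus its largest subdiagonal entry.

\medskip\noindent\emph{The support of $V$.}
The matrix $A$ is block diagonal, with blocks indexed by $[1,h]$, $(h,k]$ and $(k,n]$. The first block is diagonal, and has norm $\sqrt m\le\sqrt{m-k}+\sqrt k\le t$ because $k\le n/2$. The last block has norm at most $\sqrt{m-k}+\sqrt{n-k}=t$. Taking a singular value decomposition block by block, we see that $A-P_t(A)$ is supported on the middle block. Hence so is $V$.

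\medskip\noindent\emph{Proof of \eqref{item:error}.}
Regard $X\mapsto F_t(X)-\langle V,X\rangle$ as a function on the space of bidiagonal matrices. Its gradient is the bidiagonal part of $\nabla F_t(X)-\nabla F_t(A)$, which has norm at most $4\|X-A\|_\Fr$. The entries of $B$ can be realised as the lengths of disjoint groups of coordinates of a Gaussian vector $g$ as in Theorem~\ref{thm:poincare}, and then $B$ is a $1$-Lipschitz function of $g$. Therefore
\[
\Var\big(F_t(B)-\langle V,B\rangle\big)\le8\,\E\|B-A\|_\Fr^2\le8\big((h+1)n+2n\big)\lesssim hn.
\]
Here each of the $h+1$ deleted entries contributes at most $n$ to the expectation, and each of the other diagonal and subdiagonal entries contributes at most $1$, by Fact~\ref{fact:chi}.

\medskip\noindent\emph{Proof of \eqref{item:size}.}
We show that $F_t(A)$ is large, although $F_t$ vanishes at a nearby bidiagonal matrix. Let $\ell=\lceil8n/k\rceil$, let $I\subseteq(k/4,k/2]$ be a set of $\ell$ consecutive integers, and let $x$ be the unit vector with entries $\ell^{-1/2}$ on $I$ and $0$ elsewhere. No entry in $I\times I$ was deleted, so
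\[
x^{\mathsf T}Ax\ge\sqrt{m-k}+\Big(1-\frac1\ell\Big)\sqrt{n-k/2}\ge t+\frac{k}{4\sqrt n}-\frac{\sqrt n}{\ell}\ge t+\frac{k}{8\sqrt n}.
\]
Every $Y\in K_t$ has $x^{\mathsf T}Yx\le t$, so the $I\times I$ submatrix of $A-Y$ has Frobenius norm at least $k/(8\sqrt n)$. Our hypotheses ensure that $(k/4,k/2]$ contains at least $k/5$ integers and that $\ell\le9n/k$. So we can choose $\lfloor k^2/(45n)\rfloor\gtrsim k^2/n$ disjoint sets $I$, using that $k^2\ge49n$. Summing over them in \eqref{eq:distance} gives
\begin{equation}\label{eq:large}
F_t(A)\gtrsim k^4/n^2.
\end{equation}

Now obtain $A'$ from $A$ by capping the diagonal entries at $\sqrt{m-k}$ and the subdiagonal entries at $\sqrt{n-k}$. Then $\|A'\|_\op\le t$, so $F_t(A')=0$. At most $2k$ entries have changed, each by at most $k/\sqrt n$ (as $m\ge n$), so $\|A-A'\|_\Fr^2\le2k^3/n$. Since $F_t$ is convex and $A-A'$ is bidiagonal,
\[
F_t(A)=F_t(A)-F_t(A')\le\langle\nabla F_t(A),A-A'\rangle=\langle V,A-A'\rangle\le\|V\|_\Fr\sqrt{2k^3/n}.
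\]
Comparing this with \eqref{eq:large} yields $\|V\|_\Fr^2\gtrsim k^5/n^3$.
\end{proof}

\end{document}
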